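# Fusion Depth: The Exact Pass Complexity of Cascaded Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient attention kernels rest on identities that merge dependent reductions into one pass over the tokens. Online softmax is one such identity, and the affine fusion behind FlashBoB is another. Compilers implement several sufficient conditions for fusion. When these fail, it has not been possible in general to tell whether another pass is necessary or an identity has been missed.

We answer this question for exact real arithmetic on generic inputs. To every program of reductions with analytic summands, explicit or implicit, we attach an invariant $p\in\{0,1,\dots,\infty\}$, its *fusion depth*. If $p$ is finite, then $p$ passes suffice with memory independent of the sequence length $N$, and each pass only averages the original summands at finitely many trial values. Conversely, every piecewise-smooth algorithm that makes at most $(p-\varepsilon)N$ token reads, in any order, needs $\Omega(N)$ words of memory. If $p=\infty$, every algorithm with $O(N)$ reads does. Thus a generalization of affine fusion saves every pass that can be saved, and the optimal number of reads is asymptotically an integer multiple of $N$. We also show that every smooth row operator with a bounded-memory $q$-pass algorithm is generically a $q$-level nested sum, and that the depth of a rational cascade is computable.

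## 1 Introduction

An attention row is a cascade of reductions: sums over $N$ tokens in which later summands depend on earlier totals. Evaluated as written, each level costs one pass over slow memory. Fast kernels rewrite the cascade so that several levels share a pass. Online softmax and FlashAttention [2, 3] postpone the normalization. Givans, Crawshaw and Liu [1] observe that two row scalars of the attention double backward enter later summands affinely. Their FlashBoB kernel accumulates the coefficients and corrects afterwards, which turns three row passes into one.

This raises a general question. *Given a cascade, how many passes does it need, over all possible rewrites?* Fusion compilers [5, 6] give sufficient conditions for saving a pass. FuseMax [4] counts the passes of a fixed cascade and leaves the analysis of all pass-reducing rewrites open. The pass-count argument in [1] also concerns schedules of fixed formulas.

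There are two difficulties. First, a scalar may enter affinely only after a nonlinear change of variables, and nonlinear dependence may cancel between reductions. Inspecting the summands is therefore not enough, and different ways of fusing might conflict. Second, a competing algorithm need not form sums at all. It may update its state nonlinearly, treat positions differently, and revisit tokens in any order. A lower bound must cover all of these and still detect a single missing pass.

We address both through the *core* of an operator. The core is the least information that must be known before the last pass begins, if everything else is to be corrected afterwards. The core is again a row operator, so the construction can be repeated. The fusion depth is the number of repetitions needed to reach a constant. The contributions are as follows.

- **A canonical fusion.** Cores exist (Proposition 4.2), and a program of depth $p$ has a $p$-pass schedule of plain averages (Theorem 4.4).
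- **Optimality among all algorithms.** Saving any fixed fraction of a pass requires linear memory (Theorem 4.5). Nested sums are also optimal for smooth operators that are not given as programs (Theorem 4.7).
- **Exact pass counts.** The depth of a rational cascade is computable. A chain of $T$ softmax attention steps needs exactly $T$ passes. A threshold normalization needs one pass if its activation is an exponential polynomial, and unboundedly many otherwise (§5).

## 2 Related Work

**Fusing dependent reductions.** Neptune [5] derives a repair function that updates a partial total when an earlier total changes. RedFuser [6] requires each summand to factor into a token part and a scalar part. FlashBoB [1] uses several accumulators per reduction, and is the model for our upper bound. These are constructions, and their failure on a cascade does not show that fusion is impossible.

**Lower bounds on data movement.** The attention I/O bounds of Saha and Ye [7] concern algorithms that compute the score matrix, and they leave constant factors open. Recent work rules out small-memory one-pass algorithms for particular problems, including a finite-state list pipeline [8] and exact logistic regression [9]. We determine the pass count of every program in our class.

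**Structure of streaming algorithms.** In discrete models, symmetric one-pass algorithms can be made mergeable [10], and turnstile algorithms can be replaced by linear sketches [11, 12]. Nearly all additive functions of a frequency vector have been classified for one and two passes [13]. Our depth-one case is related to the Darmois–Koopman–Pitman theorem on sufficient statistics [14]. The case of intermediate depth, which is the main subject here, has no counterpart in that theorem.

**Techniques.** Our model and the mixed-Hessian bound in Appendix E follow Abelson [15]. Removing one pass at a time is a standard strategy [16], and so is grouping inputs by when they are read [17]. Appendix B adapts the argument of Sussmann's orbit theorem [18]. Lemma A.1 is a version of Sontag's identifiability lemma [19] and the finite witness theorem [20]. Appendix E also uses an idea of Hartman and Nirenberg on degenerate Hessians [21]. We prove the versions we need.

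## 3 Background and Preliminaries

**Row operators.** A row consists of tokens $x=(x_1,\dots,x_N)$ in a compact box $X\subset\mathbb R^d$ with nonempty interior. In attention, a token is a key or score together with a value, and the query is a constant held on chip. Let $\mathcal P$ be the probability measures on $X$ with the weak topology. Write $\mu[f]=\int f\,d\mu$ and $\mu_x=\frac1N\sum_j\delta_{x_j}$. A *row operator* is a function $F$ on an open set $\mathcal U\subseteq\mathcal P$, and its value on a row is $F(\mu_x)$.

A *moment cell* is a set defined by confining finitely many moments of $\mu$ to open intervals. Moment cells are convex and form a base of the topology. Every nonempty open set contains some $\mu_x$ for all large $N$.

"Smooth" means $C^\infty$, and "shrink" means pass to a nonempty open subset. An *analytic family* is a smooth function $G(y,\pi)$ that is real-analytic in $y$, as are all its $\pi$-derivatives. Here $y$ ranges over a fixed open box around $X$, and $\pi$ over an open set.

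**Definition 3.1 (Reduction program).** A reduction program consists of an analytic family $\psi(y,a)\in\mathbb R^m$ with $a$ in an open subset of $\mathbb R^m$, and a continuous map $a:\mathcal U\to\mathbb R^m$, such that
$$\mu[\psi(\cdot,a(\mu))]=0,\qquad J(\mu):=\mu[\partial_a\psi(\cdot,a(\mu))]\ \text{ is invertible}.\tag{1}$$
An *output* is an operator $F=h(a)$ with $h$ smooth and possibly vector-valued.

The main example is an *explicit cascade* $a_k=\mu[g_k(\cdot,a_1,\dots,a_{k-1})]$, for which $\psi_k=g_k-a_k$ and $J$ is triangular. The definition also covers thresholds, minimizers and fixed points. Appending an average that depends on $a$ gives another program. By the implicit function theorem, a solution of (1) at one measure extends continuously to nearby measures and is locally unique. It is smooth in the tokens and along affine families of measures.

**Execution model.** An *algorithm with memory $M$* for length $N$ is a finite decision tree acting on a state $z\in\mathbb R^M$, which is initially constant. A node either reads a token of its choice and sets $z\leftarrow T(z,x_j)$, or branches on the sign of a smooth function of $z$. A leaf outputs a smooth function of $z$. Each node may use its own smooth map, defined on an open set. A *$q$-pass* algorithm reads $x_1,\dots,x_N$ in order, $q$ times.

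The model allows arithmetic, exponentials, running maxima and data-dependent access. The input is read-only, and $M$ counts all writable storage, on or off chip. Thus $M=o(N)$ is the per-row form of the rule against $N\times N$ intermediates.

**Influence.** Fix $y_0\in X$. The influence function [22] of $F=h(a)$, normalized to vanish at $y_0$, is
$$\phi_F(y,\mu)=-Dh(a)\,J^{-1}\big(\psi(y,a)-\psi(y_0,a)\big).\tag{2}$$
Differentiating (1) gives, for signed measures $\nu$ of mass zero,
$$\frac{d}{dt}F(\mu+t\nu)\Big|_{t=0}=\nu[\phi_F(\cdot,\mu)],\qquad \frac{\partial F(\mu_x)}{\partial x_j}=\frac1N\nabla_y\phi_F(x_j,\mu_x).\tag{3}$$

**Charts.** The influence depends on $\mu$ only through $(a,J)$. These numbers may satisfy hidden relations, so we use independent coordinates. A *chart* is a continuous surjection $\theta$ from a nonempty open $\mathcal V\subseteq\mathcal U$ onto an open $\Theta\subseteq\mathbb R^n$ such that:

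1. $a$ and $J$ are smooth functions of $\theta$;
2. for all large $N$, the map $x\mapsto\theta(\mu_x)$ is smooth, and is a submersion almost everywhere.

Every nonempty open subset of $\mathcal U$ contains a chart (Lemma A.2). Shrinking $\Theta$ and taking its preimage gives another chart. By property 2, a chart can also be shrunk into any open set that it meets. On a chart, $\phi_F$ is an analytic family with parameter $\theta$.

## 4 Fusion Depth: Algorithm and Analysis

We define cores and depth (§4.1), give the schedule (§4.2), state the matching lower bound (§4.3), and then drop the assumption that a program is given (§4.4).

### 4.1 From affine fusion to cores

A summand $f_0(y)+\alpha f_1(y)$ can be accumulated before $\alpha$ is known because it stays in a fixed finite-dimensional space of functions. We apply this test to the influence function, in which all cancellations have already occurred.

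**Definition 4.1 (Core).** Let $\phi(y,\theta)$ be an analytic family on $\Theta$. Its *rank* on $Z\subseteq\Theta$ is $\dim\operatorname{span}\{\phi(\cdot,\theta):\theta\in Z\}$. A smooth vector field $\xi$ on an open subset of $\Theta$ is *finite* if the rank of $\phi$ on its integral curves is bounded. A smooth map $b$ on $\Theta$ is a *core* of $\phi$ if:

- **(C1)** the rank of $\phi$ on the fibers of $b$ is bounded;
- **(C2)** $\xi b=0$ for every finite field $\xi$.

By (C1), once $b$ is known, all remaining dependence is through finitely many coefficients. By (C2), no part of $b$ can be postponed in this way. Both conditions survive shrinking.

**Proposition 4.2 (Existence of cores).** *Let $F$ be an output of a reduction program. Every chart can be shrunk so that $\phi_F$ has a core that is another output of the same program.*

The proof is in Appendix B. Its main step is that finite directions are compatible. They span an integrable distribution, and the rank stays bounded on its leaves even if the fields do not commute.

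**Definition 4.3 (Fusion depth).** A *chain of length $q$* is a chart with outputs $F_0=F,F_1,\dots,F_q$, where $F_{k+1}$ is a core of $\phi_{F_k}$. The *fusion depth* $p(F)$ is the least $q$ such that $F_q$ is locally constant in every chain of length $q$. If there is no such $q$, then $p(F)=\infty$.

If $F_k$ is locally constant, then $\phi_{F_k}=0$, every field is finite, and $F_{k+1}$ is locally constant too.

### 4.2 Algorithm

> **Algorithm 1: fused schedule with $p$ passes.**
> The smooth maps $\hat a_{k,i}$ and $H$, and the number $r$, do not depend on $N$.
>
> 1. **For** $k=1,\dots,p$:
>     - compute the trial values $\hat a_{k,i}=\hat a_{k,i}(S_1,\dots,S_{k-1})$ for $i\le r$;
>     - in one pass, accumulate $S_k=\big(\frac1N\sum_j\psi(x_j,\hat a_{k,i})\big)_{i\le r}$.
> 2. **Return** $H(S_1,\dots,S_p)$.

**Theorem 4.4 (Correctness and memory).** *Let $p=p(F)<\infty$. There is a dense open set $\mathcal U^\circ\subseteq\mathcal U$ each of whose points has a neighborhood on which a fused schedule with $p$ passes computes $F$ exactly, for every $N$. If $p\ge1$ and $\mathcal K\subset\mathcal U^\circ$ is compact, then a $p$-pass algorithm with memory independent of $N$ computes $F$ on all of $\mathcal K$.*

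The proof is in Appendix C.

*Remark.* Each pass forms ordinary sums, so it can be tiled or split across processors. The only function evaluated per token is the original summand $\psi$.

### 4.3 I/O complexity and optimality

**Theorem 4.5 (Lower bound).** *Let $F$ be an output of a program with $m$ reductions, and let $q$ be an integer with $0\le q<p(F)$. There is a nonempty open $\mathcal V\subseteq\mathcal U$ with the following property. Fix $0<\varepsilon\le1$ and let $N$ be large. Suppose an algorithm with memory $M$ computes $F$ on some nonempty open set of inputs $x$ with $\mu_x\in\mathcal V$.*

1. *If it is a $q$-pass algorithm, then $2m(qM+1)\ge\lfloor N/(q+1)\rfloor$.*
2. *If it makes at most $(q+1-\varepsilon)N$ reads, in any order, then $M\ge cN$, where $c=c(m,q,\varepsilon)>0$.*

The proof is in Appendix D. The idea is to find a large block of tokens that is not read near the end of the execution. The gradient of $F$ on that block lies in a small subspace determined by earlier states. Directions that preserve those states are therefore finite, and by (C2) the earlier states already determine the core. This removes almost one pass, and we repeat.

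**Corollary 4.6 (Optimal traffic).** *Let $M\to\infty$ with $M=o(N)$. If $1\le p=p(F)<\infty$, there is a compact $\mathcal K_0\subset\mathcal U^\circ$ such that, on every compact $\mathcal K$ with $\mathcal K_0\subseteq\mathcal K\subset\mathcal U^\circ$, the least worst-case number of reads needed to compute $F$ is*
$$\big(p-o(1)\big)N .$$
*If $p(F)=\infty$, computing $F$ on $\mathcal U$ takes $\omega(N)$ reads.*

For $\mathcal K_0$, take a compact neighborhood inside $\mathcal V\cap\mathcal U^\circ$, with $q=p-1$. In particular, the depth depends only on the operator $F$ and not on the program that describes it.

### 4.4 Operators not given by a program

Call a real-valued $F$ a *smooth row operator* if it extends to a smooth function on an open subset of the Banach space $C^2(X)^*$, and $DF(\mu)[\delta_y-\delta_{y_0}]$ is an analytic family with parameter $\mu$. The norm of this space induces the weak topology on $\mathcal P$.

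**Theorem 4.7 (Completeness of nested sums).** *Let $F$ be a smooth row operator on $\mathcal U$, and fix $q$ and $M$. Suppose that for infinitely many $N$, a $q$-pass algorithm with memory $M$ computes $F$ on $\mathcal U$. Then near each point of a dense open subset of $\mathcal U$, the operator $F$ is an output of a reduction program and is computed by a fused schedule with at most $q$ passes.*

The proof is in Appendix E. The algorithms for different $N$ may be unrelated, and their intermediate states need not be symmetric in the tokens.

## 5 Applications

| Row operator | Levels as written | Fusion depth |
|---|---|---|
| Softmax attention | 2 | 1 |
| Row side of FlashBoB | 3 | 1 |
| Softmax attention with standardized scores | 4 | 2 |
| $T$ chained attention steps, polynomial weights | $2T$ | 1 |
| $T$ chained attention steps, softmax weights | $2T$ | $T$ |
| Threshold normalization, exponential-polynomial activation | implicit | 1 |
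| Threshold normalization, any other analytic activation | implicit | $\infty$ |

In each row of depth one, the summands lie in a fixed finite-dimensional space, so a constant is a core. The other rows are proved below.

### 5.1 Computing the depth

**Proposition 5.1 (Poles and exponents).** *Let $P$, $D$ and $P_t$ be polynomials in $y$ of bounded degree, with coefficients smooth in $\theta$.*

1. *If $\phi=P/D$ and $D$ is the monic least common denominator at every $\theta$, then the coefficients of $D$ form a core.*
2. *If $\phi=\sum_tP_t\,e^{\langle w_t(\theta),y\rangle}$ is a finite sum, with the $P_t$ nonzero and the smooth $w_t$ distinct at every $\theta$, then $(w_t)_t$ is a core.*

*Proof.* Condition (C1) is immediate. A finite-dimensional space of rational functions has a common denominator, which has finitely many monic divisors. A finite-dimensional space of exponential polynomials involves finitely many exponents. So the proposed core takes finitely many values on an integral curve of a finite field. By continuity it is constant there. ∎

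**Corollary 5.2 (Rational cascades).** *A terminating symbolic algorithm computes $p(F)$ for every explicit cascade whose summands and output are rational functions over $\mathbb Q$.*

The algorithm is in Appendix F.

### 5.2 Attention variants

**Standardized scores.** Let tokens be pairs $(s,v)$ with weights proportional to $\exp((s-\bar s)/\sigma)$, where $\bar s$ and $\sigma>0$ are the mean and standard deviation of the scores. The influence of the output $o$ is a nonzero multiple of $e^{s/\sigma}(v-o)$ plus a polynomial in $s$. So $1/\sigma$ is a core. It is nonconstant and can be computed in one pass, and the depth is two.

**Chained attention.** Let tokens be pairs $(k,v)$ of equal dimension. Fix a query $w_0$, and use each output as the next query:
$$w_{t+1}=\mu[e^{\langle w_t,k\rangle}v]\,/\,\mu[e^{\langle w_t,k\rangle}].$$
Up to a constant, the influence of $w_t$ is $\sum_{i<t}\Lambda_i\,e^{\langle w_i,k\rangle}(v-w_{i+1})$, where the matrix $\Lambda_{t-1}$ is a positive multiple of the identity.

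If $w_0,\dots,w_{t-1}$ are distinct, the last term cannot cancel. Then neither $w_t$ nor any $w_t-w_i$ with $i<t$ vanishes on an open set. Inductively, we can shrink any chart so that $w_0,\dots,w_T$ are distinct and $w_1,\dots,w_T$ are nonzero. Shrink further so that each coefficient polynomial is zero for all $\theta$ or for none.

By Proposition 5.1, a tuple of queries with largest index $t\ge1$ now has as a core a tuple with largest index $t-1$. Hence $p(w_T)\ge T$, and $T$ passes clearly suffice. With sublinear memory, successive exact attention steps cannot share any fixed fraction of a pass over the key–value cache.

**Threshold normalizations.** Let $\rho$ be analytic with $\rho'>0$ on an interval containing all arguments. Define $\tau$ and $o$ by
$$\mu[\rho(s-\tau)]=1,\qquad o=\mu[\rho(s-\tau)v].$$
Softmax is the case $\rho=\exp$. Up to constants, the influence of $\tau$ is a positive multiple of $\rho(s-\tau)$, and that of $o$ is $\rho(s-\tau)(v-\bar v)$ for some $\bar v(\mu)$. Both have bounded rank when $\tau$ is fixed.

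Suppose either has finite rank on a curve along which $\tau$ varies. Then the translates of $\rho$ over an interval span a finite-dimensional space. Differentiating in $\tau$ gives a linear differential equation for $\rho$ with constant coefficients, so $\rho$ is an exponential polynomial.

For every other $\rho$, the sequence $o,\tau,\tau,\dots$ gives chains of every length, and $p(o)=\infty$. This covers sigmoid-based soft top-$k$. After rescaling the scores, it also covers $\alpha$-entmax [23] with $\alpha>1$ and $1/(\alpha-1)\notin\mathbb N$, already on inputs where all weights are positive.

### 5.3 Backward passes

Let $\mathcal C_p$ be the class of scalar functions $G=H(\omega,S_1,\dots,S_p)$ with $S_k=\mu_x[e_k(\cdot,\omega,S_1,\dots,S_{k-1})]$. Here $H$ and the $e_k$ are smooth, and $\omega$ is a parameter held on chip. A fused schedule has this form, also when its scores are smooth functions of a query $\omega$ and a key. The chain rule gives the following.

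**Proposition 5.3 (Derivatives).** *If $G\in\mathcal C_p$, then every iterated backward pass of $G$ can be computed with memory independent of $N$. It takes $p$ passes for the row-owned outputs and one more to write the token-owned outputs.*

The proof is in Appendix F. For softmax attention $p=1$, which recovers the two passes of FlashBoB.

## 6 Discussion

Affine fusion, applied to the influence function and in the right coordinates, attains the optimal number of passes. Nonlinear state updates and irregular access patterns cannot improve on it with sublinear memory. A chain of cores therefore serves a kernel designer in two ways: it yields a schedule, and it certifies that no pass remains to be removed.

**Limitations.** The results concern exact real arithmetic. Approximation may save further passes, and we make no claim about rounding error. The upper bound excludes a closed nowhere dense set, its memory may depend on the compact set $\mathcal K$, and its correction maps need not be elementary functions. Algorithms may branch freely, but the summands being analyzed must be analytic. Finally, the lower bound is for one row. It does not constrain a kernel that shares $\Omega(N)$ words of scratch space among rows.

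## A Generic tokens and charts

**Lemma A.1.** *Let $G(y,\pi)$ be an analytic family with $D$ parameters, and let $n>D$. For almost every $(y_1,\dots,y_n)\in X^n$, every member $G(\cdot,\pi)$ that vanishes at all the $y_j$ vanishes identically.*

*Proof.* It suffices to treat scalar $G$. Suppose $G(\cdot,\pi)\not\equiv0$ vanishes at each $y_j$. By analyticity there are multi-indices $\beta_j$ with
$$\partial_y^{\beta_j}G(y_j,\pi)=0,\qquad\nabla_y\partial_y^{\beta_j}G(y_j,\pi)\ne0 .$$
For fixed $\beta_1,\dots,\beta_n$, these conditions define a submanifold of $(y_1,\dots,y_n,\pi)$-space of dimension $nd+D-n<nd$. Its projection to $\mathbb R^{nd}$ is null, and there are countably many choices of the $\beta_j$. ∎

**Lemma A.2.** *Every nonempty open $\mathcal W\subseteq\mathcal U$ contains a chart.*

*Proof.* Append the entries of $J$ to the unknowns. It then suffices to make $a$ a smooth function of $\theta$. Below, $a,\psi,J,m$ refer to the enlarged program.

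Let $n$ be the largest dimension, for $\mu\in\mathcal W$, of the span of the components of $\psi(\cdot,a(\mu))$, and let $\mu_0$ attain it. By (1), this span contains no nonzero constant. So the components of $\phi_a(\cdot,\mu_0)$ also span $n$ dimensions. Choose a coordinate projection $\Pi:\mathbb R^m\to\mathbb R^n$ and points $y_1,\dots,y_n$ such that the vectors $\Pi\phi_a(y_i,\mu_0)$ are independent. This condition is open, so we may assume that $\mu_0$ has atoms at $y_0,\dots,y_n$. Then
$$\mu_c=\mu_0+\sum_ic_i(\delta_{y_i}-\delta_{y_0})\tag{4}$$
lies in $\mathcal W$ for small $c\in\mathbb R^n$. By (3), $c\mapsto\Pi a(\mu_c)$ is a local diffeomorphism. Define a smooth $\iota$ near $\theta_0=\Pi a(\mu_0)$ by $\iota(\Pi a(\mu_c))=a(\mu_c)$, and put
$$\psi'(y,\theta)=\Pi J(\mu_0)^{-1}\psi(y,\iota(\theta)).$$
The $n$ components of $\psi'$ are independent at $\theta_0$, hence nearby. By maximality of $n$, they span all components of $\psi(\cdot,\iota(\theta))$.

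The system $\mu[\psi'(\cdot,\theta)]=0$ has Jacobian $\Pi D\iota=I$ at $(\mu_0,\theta_0)$, so it defines a program $\theta(\mu)$ near $\mu_0$. The point $\iota(\theta(\mu))$ solves (1), and local uniqueness gives $a=\iota\circ\theta$. Thus $\theta=\Pi a$, and its image contains a neighborhood $\Theta$ of $\theta_0$. Let $\mathcal V$ be the preimage of $\Theta$.

If $x\mapsto\theta(\mu_x)$ is not a submersion at $x$, then by (3) some nonzero combination of the components of $\psi'(\cdot,\theta(\mu_x))$ has zero gradient at every $x_j$. These gradients form a family with $2n$ parameters. For $N>2n$ and almost every $x$, Lemma A.1 makes the combination a nonzero constant, which is impossible. ∎

## B Proof of Proposition 4.2

Write $\phi=\phi_F$. Let $\mathcal E$ be the linear span of the functions $\theta\mapsto\phi_i(y,\theta)$, over all components $i$ and all $y$. The rank of $\phi$ on $Z$ equals $\dim\mathcal E|_Z$.

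**Step 1: finite fields give differential equations.** If $\xi$ is finite, then for some $r$ the functions $\phi,\xi\phi,\dots,\xi^r\phi$ of $y$ are dependent at every $\theta$. Given an open subset of the domain of $\xi$, take the least $r$ for which this holds throughout it. Near some point the first $r$ functions are independent, and Cramer's rule gives smooth $c_i(\theta)$ with
$$\xi^rf=\sum_{i<r}c_i\,\xi^if\qquad\text{for all }f\in\mathcal E.\tag{5}$$

**Step 2: vanishing propagates.** Suppose (5) holds in coordinates where $\xi=\partial_1$. We claim that if $f\in\mathcal E$ has zero $(k+r)$-jet at a point, then it has zero $k$-jet along the integral curve through that point.

Apply to (5) the derivatives $\partial^\beta$ in the other coordinates, for $|\beta|\le k$. Along the curve, the functions $\partial_1^i\partial^\beta f$ with $i<r$ and $|\beta|\le k$ satisfy a homogeneous linear system of ordinary differential equations. They vanish initially, hence everywhere on the curve. Their derivatives along the curve vanish too, which proves the claim.

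**Step 3: the finite directions are integrable.** Choose a point where the values of all finite fields span a space of the largest possible dimension $l$. Choose finite fields $\xi_1,\dots,\xi_l$ that are independent near it, and shrink to that neighborhood. By maximality, every finite field takes values in $\Delta=\operatorname{span}(\xi_1,\dots,\xi_l)$. Shrink again so that each $\xi_i$ can be straightened and satisfies (5) with order at most $r$.

Let $Z_k(\theta)$ be the set reachable from $\theta$ by following $k$ of these fields in succession. By Step 2, an $f\in\mathcal E$ with zero $kr$-jet at $\theta$ vanishes on $Z_k(\theta)$. Hence
$$\text{the rank of $\phi$ on $Z_k(\theta)$ is at most }\binom{n+kr}{n}.\tag{6}$$
Push $\xi_j$ forward by the time-$t$ flow of $\xi_i$. Each integral curve of the resulting field lies in some $Z_2(\theta)$. By (6) the field is finite, so it takes values in $\Delta$. Differentiating at $t=0$ gives $[\xi_i,\xi_j]\in\Delta$.

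By the Frobenius theorem, $\Delta$ is integrable. For a transversal $\sigma(b)$, the map
$$(b,t)\mapsto e^{t_l\xi_l}\cdots e^{t_1\xi_1}\sigma(b)$$
gives local coordinates in which the fibers of $b$ are integral manifolds of $\Delta$. So $b$ satisfies (C2). It satisfies (C1) by (6) with $k=l$.

**Step 4: the core is an output.** Shrink so that $a$ has constant rank on $\Theta$. By (2), every field tangent to the fibers of $a$ is finite, and so it annihilates $b$. By the constant rank theorem, locally $b=h'(a)$ with $h'$ smooth. ∎

## C Proof of Theorem 4.4

By Lemma A.2 and Proposition 4.2, every nonempty open set contains a chain of length $p$. We show that any chain with $F_p$ locally constant yields a fused schedule on a nonempty open subset of its chart. The union of these subsets is $\mathcal U^\circ$. Shrink so that $F_p$ is constant.

**Trial values.** Fix $k<p$. Shrink so that $F_{k+1}$ has constant rank, and take product coordinates $\theta=(\beta,\gamma)$ in which $\beta$ and $F_{k+1}$ are smooth functions of each other. By (C1), some fiber $\beta=\beta_0$ maximizes the rank of $\phi_{F_k}$. Choose $\gamma_1,\dots,\gamma_r$ so that the functions $\phi_{F_k}(\cdot,\beta_0,\gamma_i)$ are a basis for the span on that fiber. They remain independent for nearby $\beta$, so they remain a basis.

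Restrict to these $\beta$, and regard $\tilde a_{k,i}=a(\beta,\gamma_i)$ as a smooth function of $F_{k+1}$. By (2),
$$\text{each component of }\phi_{F_k}(\cdot,\mu)\text{ lies in }\operatorname{span}\big\{1,\ \psi_l\big(\cdot,\tilde a_{k,i}(F_{k+1}(\mu))\big):i\le r,\ l\le m\big\}.\tag{7}$$
Later shrinking preserves (7). Do this for every $k$, and define
$$S_{p-k}(\mu)=\Big(\mu\big[\psi\big(\cdot,\tilde a_{k,i}(F_{k+1}(\mu))\big)\big]\Big)_{i\le r}.$$

**The averages determine the outputs.** Restrict to a moment cell inside the chart. We claim that if $\mu$ and $\mu'$ agree on $S_1,\dots,S_{p-k}$, then $F_k$ is constant on the segment $\mu_t=(1-t)\mu+t\mu'$.

This holds for $k=p$. Assume it for $k+1$. Then $F_{k+1}$ is constant on the segment, so the functions in (7) do not depend on $t$. Since $S_{p-k}(\mu)=S_{p-k}(\mu')$, the measure $\mu'-\mu$ annihilates them. By (3),
$$\tfrac{d}{dt}F_k(\mu_t)=(\mu'-\mu)[\phi_{F_k}(\cdot,\mu_t)]=0 .$$

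**The corrections are smooth.** The tuple $(a,S_1,\dots,S_p)$ is a reduction program. Take a chart for it inside the moment cell. Since charts are surjective, $F_k$ is constant on the fibers of $(S_1,\dots,S_{p-k})$ as a function of the chart coordinate. Shrink so that these maps have constant rank. Then locally
$$F_k=H_k(S_1,\dots,S_{p-k})$$
with $H_k$ smooth. Taking $\hat a_{p-k,i}=\tilde a_{k,i}\circ H_{k+1}$ and $H=H_0$ gives Algorithm 1.

**Compact sets.** Cover $\mathcal K$ by finitely many moment cells, each with a fused schedule. The trial values of a first pass are constants. In the first pass, accumulate $S_1$ for all these schedules, along with the moments that define the cells. Then select a cell containing $\mu_x$ and continue with its schedule. ∎

## D Proof of Theorem 4.5

Since $q<p(F)$, there is a chain $F_0,\dots,F_q$ with $F_q$ not locally constant. Write $\phi_k=\phi_{F_k}$. By (3), we can shrink the chart so that $\phi_q(\cdot,\theta)\not\equiv0$ for every $\theta$. Let $\mathcal V$ be its domain.

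A continuous function on an open set either vanishes identically or has constant nonzero sign on a smaller open set. We may therefore assume that the algorithm follows one path on an open set $U$ of inputs on which it is correct. Its states are then smooth functions
$$z_t=T_t(z_{t-1},x_{j_t}),\qquad t=1,\dots,R,$$
for a fixed read sequence $j_1,\dots,j_R$. Shrink $U$ so that $x\mapsto\theta(\mu_x)$ is a submersion on it.

### D.1 Splitting the read sequence

An *$(n_0,L)$-splitting* has three parts. The first is a list of times $R=t_0\ge t_1\ge\dots\ge t_{q+1}=0$, which define *phases* $(t_{k+1},t_k]$ numbered backward. The second is a division of each phase into intervals, called *segments*. The third is a list of disjoint *blocks* $B_0,\dots,B_q$ of $n_0$ tokens each. We require that:

- $B_k$ is not read in phase $k$;
- no segment reads two different blocks;
- each block is read in at most $L$ segments.

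**Lemma D.1.** *A sequence of $q$ passes has a $(\lfloor N/(q+1)\rfloor,q)$-splitting. For large $N$, any sequence of at most $(q+1-\varepsilon)N$ reads has a $(\lfloor c'N\rfloor,L)$-splitting, where $c'>0$ and $L$ depend only on $q$ and $\varepsilon$.*

*Proof.* For passes, divide the tokens into $q+1$ nearly equal consecutive runs. Let a segment be one run within one pass, and let a phase be $q$ consecutive segments. Each phase misses one run, and different phases miss different runs. Take $B_k$ inside the run missed by phase $k$.

In general, put
$$P=q+1,\quad\delta=\frac\varepsilon P,\quad L=\Big\lceil\frac{4P}\delta\Big\rceil,\quad K=\Big\lceil\frac{16PL}\delta\Big\rceil,\quad c'=\frac{\delta}{8P\,2^{PK}}.$$
Use $P$ nearly equal phases, each divided into $K$ segments of at most $2N/K$ reads. Each phase misses at least $\delta N-1\ge3\delta N/4$ tokens. At most $\delta N/4$ tokens are read more than $L$ times.

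Choose the blocks in turn, so that all tokens of a block are read in the same set of at most $L$ segments. When we choose $B_k$, the earlier blocks contain at most $\delta N/8$ tokens. The segments that read them touch at most $2PLN/K\le\delta N/8$ tokens. Excluding both sets leaves at least $\delta N/4$ tokens that are missed by phase $k$ and read at most $L$ times. There are $2^{PK}$ sets of segments, so $\lfloor c'N\rfloor$ of these tokens share the same set. ∎

### D.2 Removing one phase at a time

**Lemma D.2.** *If the read sequence has an $(n_0,L)$-splitting, then $2m(LM+1)\ge n_0$.*

Lemmas D.1 and D.2 give both parts of Theorem 4.5.

*Proof.* Suppose $n_0>2m(LM+1)$. For $x\in U$, let $\mathcal D_k(x)$ be the space of tangent vectors $v$ that are supported on $B_k\cup\dots\cup B_q$ and satisfy $dz_t(v)=0$ at every segment endpoint $t\le t_k$. Shrink $U$ so that these spaces have constant dimension. Then each vector in $\mathcal D_k(x)$ extends locally to a smooth field in $\mathcal D_k$. We prove by induction that
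$$dF_k\ \text{ vanishes on }\ \mathcal D_k,\qquad k=0,\dots,q.\tag{8}$$
For $k=0$, the output is a smooth function of $z_R$. Now assume (8) for some $k<q$.

**Step 1: the gradient on $B_k$ lies in a small space.** Each segment $\sigma$ computes its final state by a smooth map $T_\sigma$ of its initial state and the tokens it reads. Consider the segments that read $B_k$ and end by time $t_k$. Let $W(x)$ be the span of the rows of their matrices $\partial T_\sigma/\partial x_{B_k}$. Then $\dim W\le LM$.

Let $v$ be supported on $B_k$ and orthogonal to $W(x)$. Applying the chain rule one segment at a time gives $dz_t(v)=0$ at every endpoint $t\le t_k$. So $v\in\mathcal D_k$ and $dF_k(v)=0$. By (3), for every component $i$,
$$\big(\nabla_y\phi_{k,i}(x_j,\theta(\mu_x))\big)_{j\in B_k}\in W(x).\tag{9}$$

**Step 2: this space is constant along $\mathcal D_{k+1}$.** The segments that define $W$ end by time $t_{k+1}$, because phase $k$ does not read $B_k$. They read none of $B_{k+1},\dots,B_q$. So along an integral curve of a field $\xi$ in $\mathcal D_{k+1}$, all arguments of their maps $T_\sigma$ are constant. Hence $W$ is constant along the curve, and so is $x_{B_k}$.

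**Step 3: the influence has bounded rank along $\xi$.** Take $LM+1$ points on such a curve, and fix a component $i$. By (9), some nontrivial combination of the corresponding functions $\phi_{k,i}$ has zero gradient at every token of $B_k$. By (2), its gradient has the form
$$\sum_{l=0}^{LM}\lambda_l^{\mathsf T}\,\nabla_y\psi(y,a_l),\qquad\lambda_l,a_l\in\mathbb R^m.$$
This is an analytic family with $2m(LM+1)<n_0$ parameters. If $x_{B_k}$ avoids the null set of Lemma A.1, the gradient vanishes identically. The combination also vanishes at $y_0$, so it is zero.

Thus each component of $\phi_k$ has rank at most $LM$ on the integral curve through almost every point. Linear dependence is a closed condition, so the same bound holds on every integral curve in a flow box.

**Step 4: the core is constant along $\xi$.** Suppose $\xi F_{k+1}\ne0$ at $x$. Then $d\theta(\xi)\ne0$. Since $\theta$ is a submersion, there is an $(n-1)$-dimensional submanifold through $x$ whose tangent space $d\theta$ maps onto a complement of $d\theta(\xi)$. Flowing it briefly along $\xi$ gives a manifold that $\theta$ maps diffeomorphically onto an open subset of $\Theta$. The image of $\xi$ is a finite field for $\phi_k$, by Step 3, and it does not annihilate $F_{k+1}$. This contradicts (C2), so (8) holds for $k+1$.

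**Conclusion.** The block $B_q$ is not read by time $t_q$, so $\mathcal D_q$ contains every vector supported on $B_q$. By (8) and (3), $\nabla_y\phi_q$ vanishes at every token of $B_q$. Since $n_0>2m$, Lemma A.1 gives $\phi_q(\cdot,\theta(\mu_x))\equiv0$ for almost every $x\in U$. This contradicts the choice of $\mathcal V$. ∎

## E Proof of Theorem 4.7

Put $\phi(y,\mu)=DF(\mu)[\delta_y-\delta_{y_0}]$ and $\kappa_\mu(y,y')=D^2F(\mu)[\delta_y-\delta_{y_0},\,\delta_{y'}-\delta_{y_0}]$.

**Step 1: $\kappa_\mu$ has rank at most $2qM$.** Split the input into halves $u$ and $v$. On a dense open set of inputs, the algorithm's path is locally constant. There the chain rule gives
$$\partial_uF=\sum_{k=1}^q\lambda_k\,\partial_uT_k(z_k,u).$$
Here $T_k$ processes $u$ in pass $k$, $z_k$ is its incoming state, and $\lambda_k$ is the derivative of the output with respect to its outgoing state. The right side depends on $v$ only through the $2qM$ numbers in $(z_k,\lambda_k)_k$. So $\partial_v\partial_uF$ has rank at most $2qM$, and by continuity this holds at every input.

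The blocks of this matrix are $N^{-2}\nabla_y\nabla_{y'}\kappa_{\mu_x}(x_i,x_j)$. Place any finitely many prescribed points in each half, and choose the other tokens so that $\mu_x\to\mu$ as $N\to\infty$. It follows that the kernel $\nabla_y\nabla_{y'}\kappa_\mu$ has rank at most $2qM$. Integrating from $y_0$ in each variable gives the same bound for $\kappa_\mu$.

**Step 2: constructing a program.** In a given nonempty open set, let $\mu_0$ maximize the rank $n$ of $\kappa_\mu$. Since $\kappa_{\mu_0}$ is symmetric, there are $y_1,\dots,y_n$ with $(\kappa_{\mu_0}(y_i,y_j))_{i,j}$ invertible. Perturb $\mu_0$ so that it has atoms at $y_0,\dots,y_n$. Put $\nu_i=\delta_{y_i}-\delta_{y_0}$ and define $\mu_c$ by (4). Consider the equations
$$D^2F(\mu_c)[\mu-\mu_c,\nu_i]=0,\qquad i=1,\dots,n.\tag{10}$$
They have the form (1), with $\psi_i(y,c)=\kappa_{\mu_c}(y,y_i)-\mu_c[\kappa_{\mu_c}(\cdot,y_i)]$. Their Jacobian at $(\mu_0,0)$ is $-(\kappa_{\mu_0}(y_i,y_j))_{i,j}$. So they define a program $c(\mu)$ near $\mu_0$.

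Fix $\mu$ near $\mu_0$, let $c=c(\mu)$, and put
$$f(t,w)=F\Big(\mu_c+t(\mu-\mu_c)+\sum_iw_i\nu_i\Big).$$
For each $t\in[0,1)$ and small $w$, the argument is a probability measure near $\mu_0$. So the Hessian of $f$ has rank at most $n$, while $f_{ww}$ is invertible. Therefore
$$f_{tt}=f_{tw}\,f_{ww}^{-1}\,f_{wt}.\tag{11}$$
Differentiate (11) in $w$. Every term on the right retains a factor $f_{tw}$ or $f_{wt}$. Hence $g(t)=f_{tw}(t,0)$ satisfies a homogeneous linear differential equation with continuous coefficients. By (10), $g(0)=0$, so $g\equiv0$. Then (11) shows that $f(t,0)$ is affine in $t$, and
$$F(\mu)=F(\mu_c)+(\mu-\mu_c)[\phi(\cdot,\mu_c)].$$
Appending the average $\mu[\phi(\cdot,\mu_c)]$ to the program makes $F$ an output.

**Step 3: counting passes.** The depth of this output is at most $q$, since otherwise Theorem 4.5 would force $M$ to grow with $N$. Theorem 4.4 now gives a fused schedule on a nonempty open subset of the given set. ∎

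## F Proofs of Corollary 5.2 and Proposition 5.3

*Proof of Corollary 5.2.* Append the entries of $J$ to the cascade, and process its reductions in order. Maintain a list $\theta$ of retained reductions, with all earlier discarded ones expressed rationally in $\theta$. If the next summand is a $\mathbb Q(\theta)$-linear combination of $1$ and the retained summands, then its average is the same combination of $1$ and the entries of $\theta$. Discard it in that case, and retain it otherwise.

At each stage, the retained summands and $1$ are independent for $\theta$ outside a proper algebraic set. The last paragraph of the proof of Lemma A.2 then gives the submersion property. So, inductively, removing a proper algebraic set of values of $\theta$ leaves a dense open set of measures. At the end, restricting to the interior of the image gives a chart with dense domain.

On this chart $\phi_F$ is rational in $(y,\theta)$. Compute its least common denominator in $\mathbb Q(\theta)[y]$, and make it monic for a fixed monomial order. Outside another proper algebraic set, specializing $\theta$ introduces no common factor. By Proposition 5.1, the coefficients of the denominator form a core $F_1$. By Step 4 of Appendix B, they involve only the entries of $\theta$ that came from $a$. So $F_1$ is a rational output of the original cascade.

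Repeat until some $F_q$ is constant, and return $q$. Each nonconstant $F_k$ shows that $p(F)>k$. The cascade as written uses $m$ passes and bounded memory, so $p(F)\le m$ by Theorem 4.5, and the procedure stops. Since the chart is dense, Appendix C gives a $q$-pass schedule inside every nonempty open set. Theorem 4.5 then excludes $p(F)>q$. ∎

*Proof of Proposition 5.3.* Define adjoints in decreasing order of $k$ by
$$\lambda_k=\partial_{S_k}H+\sum_{l>k}\lambda_l\,\mu_x[\partial_{S_k}e_l].$$
The chain rule gives
$$\nabla_\omega G=\partial_\omega H+\sum_l\lambda_l\,\mu_x[\partial_\omega e_l],\qquad\nabla_{x_j}G=\frac1N\sum_l\lambda_l\,\partial_ye_l(x_j,\omega,S_{<l}).$$
Every average of a derivative of $e_l$ can be accumulated during pass $l$. So $\nabla_\omega G$ and all the $\lambda_l$ are known after $p$ passes, and one more pass writes the token gradients.

The next backward pass differentiates the contraction $\langle\nabla_\omega G,u_0\rangle+\sum_j\langle\nabla_{x_j}G,u_j\rangle$. Its second term is
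$$\sum_l\lambda_l\,\frac1N\sum_j\partial_ye_l(x_j,\omega,S_{<l})\,u_j,$$
and the inner average can also be accumulated during pass $l$. The contraction therefore lies in $\mathcal C_p$, with tokens $(x_j,u_j)$ and parameter $(\omega,u_0)$. Induction on the order completes the proof. ∎
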